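# Subpolynomial scaling of peak errors in homogeneous vehicle platoons with nonlinear position coupling and asymmetric velocity coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ identical double integrators that keep constant spacing using local relative measurements. The question is how the largest spacing or velocity error caused by a disturbance of unit energy grows with $N$. For every linear time-invariant controller of finite order and range that is independent of $N$ and identical away from the ends, the growth is at least $N^{1/4}$. Symmetric position coupling with asymmetric velocity coupling attains this order. The main result is that nonlinear position coupling removes the polynomial growth. One smooth, globally Lipschitz, memoryless nearest-neighbour law keeps all errors and control forces below $C_\varepsilon N^\varepsilon$ for every $\varepsilon>0$. The same bound holds in mean square under independent white noise, on horizons polynomial in $N$. For disturbances of size at most $c_\varepsilon N^{-\varepsilon}$, any smooth spring with positive stiffness and nonzero curvature at the set point keeps the errors small. No uniformly Lipschitz local controller with relative measurements achieves growth slower than $\sqrt{\log N}$, so the exponent zero is optimal.

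## 1 Introduction

A platoon saves road space only if its vehicles can hold small, fixed gaps. Disturbances act on every vehicle, while each controller sees only its neighbours. The safety margin must therefore cover errors that build up along the whole string.

For linear control with relative measurements, this build-up is well documented. It occurs in unidirectional and in symmetric bidirectional strings [2, 3]. Under white noise, the error variance in a one-dimensional formation grows as a power of $N$ [4]. Adding a controller state to each vehicle does not change this scaling [5].

Asymmetry helps if it is put in the right place. Symmetric position coupling with asymmetric velocity coupling (SPAV) improves the stability margin [6] and the transients [7, 8]. Herman, Knorn and Ahlén [1] compare the possible asymmetries by the peak error due to a disturbance of finite energy, and recommend SPAV. They explain that its virtual springs still obey Newton's third law and so inject no energy. Serial consensus [9] later gave size-independent bounds for the response to initial errors. All these designs are linear, and it is shown below that their disturbance scaling is at best $N^{1/4}$ when the gains are fixed.

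Much less is known for nonlinear control. The size-independent bounds for nonlinear springs in [10] use damping with respect to the reference velocity. With relative measurements only, [11] proves stability for sector nonlinearities and studies their disturbance response numerically. Farnam and Sarlette [12] ask how much nonlinear design can gain. They prove polynomial lower bounds for homogeneous nonlinear controllers in discrete time, when disturbance and error are measured in the same time norm. Their results do not cover the energy-to-peak measure of [1] or the stochastic setting of [4].

This paper shows that for spacing and velocity errors in these two settings, nonlinearity removes the polynomial growth. A spring that is stiffer on one side of the set point makes long waves steepen into sharp fronts, and relative dampers dissipate fronts efficiently.

The mechanism is classical for conservation laws [14–16] and in acoustics [17]. Hwa and Kardar [18] predicted by a renormalisation argument that it suppresses the growth of fluctuations in a randomly driven scalar conservation law. A platoon is harder to treat, because it carries two interacting waves and has no comparison principle. The proof below uses a one-sided estimate for one wave to obtain such an estimate for the other wave at a larger scale.

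### 1.1 Problem formulation

Consider $N\ge2$ vehicles of unit mass behind a reference vehicle of constant speed. Let $\Delta_i$ be the spacing error in front of vehicle $i$, and let $v_i$ be its velocity error, so that $v_0=0$. The dynamics are

$$\dot\Delta_i=v_{i-1}-v_i,\qquad \dot v_i=F_i+d_i, \tag{1}$$

$$F_i=(1+h_{\rm p})r\dot\Delta_i-(1-h_{\rm p})r\dot\Delta_{i+1}+\sigma(\Delta_i)-\sigma(\Delta_{i+1}), \tag{2}$$

where $\Delta_{N+1}=0$, $r>0$ and $h_{\rm p}>0$. The spring characteristic satisfies $\sigma(0)=0$ and $a:=\sigma'(0)>0$. The choice $\sigma(z)=az$ is the SPAV law of [1]. For every $\sigma$, each spring exerts equal and opposite forces at its two ends.

With $\chi=(\Delta,v)$, the quantity of interest is

$$\xi_N=\sup\{|\chi(t)|_\infty:\ t\ge0,\ \chi(0)=0,\ \|d\|_2\le1\}.$$

### 1.2 Contributions

The table summarises the scaling of $\xi_N$.

| Controller | Scaling | Section |
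|---|---|---|
| Any fixed linear design (Definition 3) | at least $N^{1/4}$ | 3 |
| Linear SPAV | exactly $N^{1/4}$ | 3 |
| SPAV with one fixed nonlinear spring | at most $C_\varepsilon N^\varepsilon$ for all $\varepsilon>0$ | 4 |
| Any uniformly Lipschitz local relative law | at least $\sqrt{\log N}$ | 4.3 |

The findings are as follows.

1. The optimal order for fixed linear designs is determined. Controller memory, communication and a longer sensing range do not improve on SPAV.
2. A memoryless nearest-neighbour law with bounded gains improves on all these designs by a factor $N^{1/4-o(1)}$.
3. For small disturbances no special spring or tuning is needed. The condition $\sigma''(0)\ne0$ suffices.
4. The upper bounds are deterministic. They cover initial errors, finite-energy disturbances and, on finite horizons, white noise; see Section 5.

**Notation.** $|\cdot|_\infty$ and $|\cdot|_2$ are vector norms, and $\|d\|_2^2=\int_0^\infty|d|_2^2\,dt$. The imaginary unit is $\mathrm j$. Positive constants $c,C$ and those in $O(\cdot)$ never depend on $N$, the horizon or the disturbance. A transfer function also denotes its convolution operator on $\mathbb R$.

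## 2 Mathematical preliminaries

Let $(\mathcal Bb)_i=b_i-b_{i+1}$ with $b_{N+1}=0$. Split the disturbance into a velocity offset $w$ and forces $b$ acting inside the links:

$$\int_0^t d=w(t)+\mathcal B\int_0^t b,\qquad 0\le t\le T. \tag{3}$$

Here $w$ is continuous and $b$ is bounded and measurable. Define $\|d\|_{*,T}$ as the infimum of $\sup_{t\le T}\max\{|w|_\infty,|b|_\infty\}$ over all such splittings. This is a space-time analogue of Meyer's $G$-norm [19]. The velocity equation becomes

$$\tfrac{d}{dt}(v-w)=F+\mathcal Bb, \tag{4}$$

which also makes sense for each sample path of white noise. The following lemma is proved in Appendix A.

**Lemma 1.** *For $d\in L_2$, $\|d\|_{*,T}\le C\sqrt{\log N}\,\|d\|_2$. For independent unit white noises $d_i$ and any $p\ge1$,*

$$\big(\mathbb E\|d\|_{*,T}^p\big)^{1/p}\le C_p\sqrt{\log N\,\log(N+T)}.$$

As in [1], the Hamiltonian $H=\frac12|v|_2^2+\sum_i\int_0^{\Delta_i}\sigma$ satisfies, for $d=0$,

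$$\dot H=-r|\dot\Delta|_2^2-rh_{\rm p}v_N^2. \tag{5}$$

If $\sigma$ is smooth and $a/2\le\sigma'\le2a$, the invariance principle gives global asymptotic stability. It also applies to the linearisation, so each unforced solution decays exponentially. None of the quantitative bounds of [1] is used.

The motion is next split into two waves, in the spirit of [7, 13]. For $s=\mathrm j\omega$ put

$$\Gamma=\sqrt{s^2+4rs+4r^2h_{\rm p}^2+4a},\qquad \operatorname{Re}\Gamma>0,$$

$$K_\pm=\frac{\Gamma-s}{2}\pm rh_{\rm p},\qquad G_\pm=\frac{K_\pm}{s+K_\pm},\qquad \rho=-\frac{K_-}{K_+}.$$

The wave speeds and viscosities are

$$c_\pm=K_\pm(0)=\sqrt{r^2h_{\rm p}^2+a}\pm rh_{\rm p},\qquad \nu_\pm=\frac{r}{(c_++c_-)c_\pm^2}.$$

Let $g_i=\sigma(\Delta_i)-a\Delta_i+b_i$, $w_0=0$ and $v_{N+1}=v_N$. For $1\le i\le N+1$ define

$$p_i=v_{i-1}+K_-\Delta_i,\quad q_i=v_i-K_+\Delta_i,\quad \Phi_i=g_i+K_+p_i,\quad \Psi_i=g_i-K_-q_i,$$

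and set $\Phi_0=\Psi_1$.

**Lemma 2.** *(i) On the imaginary axis, $|\rho|\le\rho_0<1$ and $|G_\pm|\le e^{-c\min\{\omega^2,1\}}$. Moreover $G_\pm=O(1/|\omega|)$ at infinity, and*

$$e^{s/c_\pm}G_\pm=1+\nu_\pm s^2+O(s^3)\quad\text{as }s\to0. \tag{6}$$

*(ii) For square-integrable signals starting from rest,*

$$\begin{aligned}\Phi_i&=G_+\Phi_{i-1}+(1-G_+)(g_i+K_+w_{i-1}),&&1\le i\le N+1,\\ \Psi_i&=G_-\Psi_{i+1}+(1-G_-)(g_i-K_-w_i),&&1\le i\le N,\end{aligned} \tag{7}$$

*and $\Psi_{N+1}=\rho\Phi_{N+1}$. For $i\le N$ the state is recovered from*

$$p_i=\frac{\Phi_{i-1}-g_i+sw_{i-1}}{s+K_+},\quad q_i=\frac{g_i+sw_i-\Psi_{i+1}}{s+K_-},\quad \Delta_i=\frac{p_i-q_i}{\Gamma},\quad v_i=q_i+K_+\Delta_i. \tag{8}$$

**Proof.** Multiplying out gives $K_\pm(s+K_\mp)=(1\pm h_{\rm p})rs+a$, so none of these factors vanishes on the axis. Also

$$|s+K_\pm|^2-|K_\pm|^2=\frac{2r\omega^2}{\operatorname{Re}\Gamma},\qquad |K_+|^2-|K_-|^2=2rh_{\rm p}\operatorname{Re}\Gamma,$$

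and $K_\pm\to(1\pm h_{\rm p})r$ at infinity. This gives (i).

Equation (4) reads

$$s(v_i-w_i)=K_+(s+K_-)\Delta_i-K_-(s+K_+)\Delta_{i+1}+g_i-g_{i+1}.$$

Together with $s\Delta_i=v_{i-1}-v_i$, it gives

$$s(p_i-w_{i-1})=\Phi_{i-1}-\Phi_i,\qquad s(q_i-w_i)=\Psi_i-\Psi_{i+1}.$$

For $i=1$, both sides of the first identity equal $sK_-\Delta_1$. Solving for $p_i,q_i$ gives (8) and then (7). The relation at the tail follows from $p_{N+1}=q_{N+1}=v_N$. ∎

## 3 Linear coupling

**Definition 3.** A *fixed linear design* is a family of closed loops

$$\dot z_i=\sum_{|k|\le n_0}M_{i,k}z_{i+k}+\vec e\,d_i.$$

The state $z_i\in\mathbb R^n$ contains $\Delta_i$, the coordinate $v_i=\vec e^{\,\mathrm T}z_i$, and any controller states. The numbers $n,n_0$ and a bound on the matrices are independent of $N$. Except within a fixed distance of the ends, $M_{i,k}=M_k$ is independent of $i$ and $N$. Measurements are relative: $\sum_kM_k\vec e=0$.

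For identical vehicles, this includes every choice of the two asymmetries in [1]. Neighbours may also exchange controller states.

**Theorem 4 (linear designs).** *(i) For every fixed linear design and all large $N$, $\xi_N\ge cN^{1/4}$. Under independent unit white noises, the middle vehicle has velocity variance at least $c\sqrt N$ for $t\ge N$.*

*(ii) For (2) with $\sigma(z)=az$, $\xi_N\le CN^{1/4}$.*

**Proof.** (i) Both $\xi_N^2$ and the variance are at least the energy on $[0,T]$ of the impulse responses from all $d_k$ to the middle velocity. Take $T=c_1N$ with $c_1$ small.

The powers of the system matrix have the same middle row as those of the infinite string, up to order $N/(4n_0)$. By the exponential series, the impulse responses differ by $O(e^{-cN})$ on $[0,T]$. By Parseval's identity it suffices to prove, for large $T$,

$$\int_{-\pi}^{\pi}\!\int_0^T|\phi(\theta,t)|^2\,dt\,d\theta\ge c\sqrt T,\qquad \phi=\vec e^{\,\mathrm T}\exp\Big(t\sum_kM_ke^{\mathrm jk\theta}\Big)\vec e. \tag{9}$$

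Note that $\phi(0,t)=1$. Write the Laplace transform of $\phi$ in lowest terms as a rational function of $s$ and $e^{\mathrm j\theta}$, with denominator monic in $s$. By Gauss's lemma, the coefficients of the denominator are real Laurent polynomials in $e^{\mathrm j\theta}$. For all but finitely many $\theta$, each of its roots is a pole.

Suppose a root has positive real part for some $\theta$. Then $\phi$ contains a growing exponential on an interval of $\theta$. There $T^{-1}\int_0^T|\phi|^2dt\to\infty$, and Fatou's lemma gives (9).

Otherwise, let $s_1,\dots,s_m$ be the roots that approach the imaginary axis as $\theta\to0$. Their sum is analytic near $\theta=0$, and its real part is even and vanishes at zero. Since no root has positive real part, $\operatorname{Re}s_k\ge-C\theta^2$ for every $k$.

Split $\phi=\phi_0+\phi_1$, where $\phi_0$ belongs to these roots. A contour integral around the remaining roots gives $|\phi_1|\le C|\theta|e^{-ct}$, because $\phi_1$ vanishes at $\theta=0$. Hence $\phi_0(\theta,0)=1+O(\theta)$.

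Now use the recurrence behind Turán's power sum method. If $S_\tau$ is the advance by time $\tau$, then $\prod_k(1-e^{-s_k\tau}S_\tau)\phi_0=0$. For $|\theta|\le T^{-1/2}$ and $0\le\tau\le T/m$ the coefficients are bounded, so

$$|\phi_0(\theta,0)|^2\le C\sum_{k=1}^m|\phi_0(\theta,k\tau)|^2.$$

Integration in $\tau$ gives $\int_0^T|\phi|^2dt\ge cT$ for these $\theta$, and (9) follows.

(ii) Put $g=0$ and $sw=d$ in (7). Going once around the loop writes each wave as

$$(1-\rho G_+^{N+1}G_-^N)^{-1}\sum_{m=1}^{2N+1}\mathcal T_m d_{k(m)},\qquad |\mathcal T_m|\le\max\{|G_+|,|G_-|\}^m,$$

where $d_0=0$ and each other $d_k$ occurs twice. By Lemma 2(i), $\int|\mathcal T_m|^2d\omega\le C/\sqrt m$. The squared $L_2$ norm of the frequency response from $d$ to one wave is therefore $O(\sqrt N)$. By (8), the same holds for each $\Delta_i$ and $v_i$. The Cauchy–Schwarz inequality completes the proof. ∎

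A variance of order $\sqrt N$ was found earlier for look-ahead strings in [20].

## 4 Nonlinear position coupling

In this section $T>0$ is arbitrary and

$$D=|\chi(0)|_\infty+\|d\|_{*,T}.$$

**Theorem 5 (curved springs).** *Let $\sigma$ be $C^3$ near zero, with $\sigma'(0)>0$ and $\sigma''(0)\ne0$. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon,k_\varepsilon>0$ such that $D\le c_\varepsilon N^{-\varepsilon}$ implies*

$$\sup_{t\le T}|\chi(t)|_\infty\le C_\varepsilon(\log N)^{k_\varepsilon}\sqrt D.$$

**Theorem 6 (global bound).** *For all $a,\delta>0$ there is a smooth spring with $\sigma'(0)=a$ and $a/2\le\sigma'\le2a$ that has the following property. For every $\varepsilon>0$, every $N\ge2$ and every $D$,*

$$\sup_{t\le T}\big(|\chi(t)|_\infty+|F(t)|_\infty\big)\le C_\varepsilon\big(N^\varepsilon+D^{1+\delta}\big).$$

*The spring depends on neither $N$ nor $\varepsilon$.*

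Both theorems follow from one estimate. Fix a smooth spring $\sigma_0$ with $a/2\le\sigma_0'\le2a$ and $\sigma_0(z)=az+z^2$ near zero.

**Proposition 7.** *There is $C_0$, depending only on $r,h_{\rm p},\sigma_0$, with the following property. Let $J\ge1$ be an integer and*

$$\eta=(C_0\log N)^{-2^{J+2}},\qquad 0<A\le\min\{\eta^5,N^{-5/J}\}. \tag{10}$$

*Consider the platoon with spring $\sigma_0$ in the form (4), with $(\Delta,v-w)=0$ at $t=0$. If $|w|_\infty,|b|_\infty\le\eta A^2$ on $[0,T]$, then $\sup_{t\le T}|\chi(t)|_\infty<A$.*

### 4.1 Scaling of the wave amplitudes

Set $w,b$ to zero outside $[0,T]$ and multiply them by a factor in $[0,1]$. The peak of $|\chi|_\infty$ over all times depends continuously on this factor, by continuous dependence and the stability obtained from (5). The peak is zero for the factor zero. So Proposition 7 follows if the peak can never equal $A$.

Suppose that it equals $A$, and put $\lambda=A^{1/5}\le\eta$. A large $C_0$ makes $\lambda$ as small as needed. The constants in this subsection and in Appendices B and C are independent of $A$, $J$ and $C_0$.

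The first lemma replaces the string by two continuous waves, with $y$ as the vehicle index. Subscripts $y,t$ denote derivatives. For the proof see Appendix B.

**Lemma 8.** *There are bounded continuous functions $P,Q$ on $[0,N]\times\mathbb R$, smooth in $t$ and piecewise smooth in $y$, such that*

$$\begin{aligned}P_y+P_t/c_+-\nu_+P_{tt}&=\zeta^2/c_++O(\eta A^2),\\ -Q_y+Q_t/c_--\nu_-Q_{tt}&=\zeta^2/c_-+O(\eta A^2),\end{aligned}\qquad \zeta=\frac{P_t/c_++Q_t/c_-}{c_++c_-}. \tag{11}$$

*They satisfy*

$$cA\le\sup(|P_t|+|Q_t|)\le CA,\qquad |P_{tt}|,|Q_{tt}|\le A^2/\lambda, \tag{12}$$

$$P_t(0,t)=Q_t(0,t)+O(\lambda A),\qquad Q_t(N,t)=-\frac{c_-}{c_+}P_t(N,t)+O(\lambda A). \tag{13}$$

Conditions (11) and (12) keep their form when $P$ and $Q$ are exchanged and $y$ is replaced by $N-y$. Every estimate derived from them for $P$ thus has a counterpart for $Q$.

Write $\partial_\tau^\pm P=\pm\big(P(y,t\pm\tau)-P(y,t)\big)/\tau$. Say that $\mathcal O(\bar\tau,\gamma)$ holds if

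$$\partial_\tau^-P-\gamma A\le P_t\le\partial_\tau^+P+\gamma A \tag{14}$$

for all $t$, all $0<\tau\le\bar\tau$ and all $y\ge\tau/(\lambda A)$, and if the same holds for $Q$ where $N-y\ge\tau/(\lambda A)$. This is a finite-scale form of Oleinik's condition [15]: a wave may rise abruptly, but it can only fall slowly.

The next lemma, proved in Appendix C, carries this information to a larger scale.

**Lemma 9.** *Let $\eta\le\gamma\le1$ and $\lambda^2/A^2\le L\le y\le N$, and assume $\mathcal O(\lambda^2AL,\gamma)$. Then for all $t$ and $0<\tau\le AL$,*

$$(\partial_\tau^+-\partial_\tau^-)P(y,t)\ge-C\Big(\frac\tau L+\frac{\gamma A^2L}{\tau}\Big), \tag{15}$$

$$|\partial_\tau^\pm P(y,t)|\le\sup|P_t(y-L,\cdot)|+C\frac{\gamma A^2L}{\tau}. \tag{16}$$

Iterating it shows that a wave hardly grows while it crosses the string.

**Lemma 10.** *The waves satisfy*

$$\sup|P_t|\le\sup|P_t(0,\cdot)|+CA/C_0^2,\qquad \sup|Q_t|\le\sup|Q_t(N,\cdot)|+CA/C_0^2.$$

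**Proof.** Let $\tau_0=\lambda^2/A\ge1$. By (12),

$$|P_t-\partial_\tau^\pm P|\le\lambda A\quad\text{for all }y\text{ and all }\tau\le\tau_0. \tag{17}$$

Hence $\mathcal O(\tau_0,\eta)$ holds.

Assume $\mathcal O(\bar\tau,\gamma)$ with $\eta\le\gamma\le1$. Let $\tau\le\bar\tau/\lambda$ and $y\ge L:=\tau/(\sqrt\gamma A)$. If $\tau\ge\tau_0$, Lemma 9 applies, because $\lambda^2AL\le\lambda\tau\le\bar\tau$. Together with (17), it gives

$$(\partial_\tau^+-\partial_\tau^-)P\ge-C\sqrt\gamma A$$

for this $\tau$ and every smaller one. Now use

$$\pm(\partial_{2\tau}^\pm-\partial_\tau^\pm)P(y,t)=\tfrac12(\partial_\tau^+-\partial_\tau^-)P(y,t\pm\tau).$$

Since $\tau\le N$, at most $C\log N$ halvings bring $\tau$ into the range of (17). With $\Lambda=C\log N\ge1$, this gives

$$\partial_\tau^-P-\Lambda\sqrt\gamma A\le P_t\le\partial_\tau^+P+\Lambda\sqrt\gamma A. \tag{18}$$

As $\sqrt\gamma\ge\lambda$, we have shown that $\mathcal O(\bar\tau,\gamma)$ implies $\mathcal O(\bar\tau/\lambda,\Lambda\sqrt\gamma)$.

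Put $\gamma_0=\eta$ and $\gamma_{n+1}=\Lambda\sqrt{\gamma_n}$. For $n\le J+1$, (10) gives

$$\eta\le\gamma_n\le\Lambda^2\eta^{2^{-n}}\le C/C_0^2\le1.$$

It also gives $\lambda^{-J}\ge N$. After $J$ steps, $\mathcal O(N,\gamma_J)$ therefore holds.

For $y\ge\lambda^2/A^2$, use (16) and (18) with $L=y$ and $\tau=\sqrt{\gamma_J}Ay$. They give

$$|P_t(y,t)|\le\sup|P_t(0,\cdot)|+C\gamma_{J+1}A.$$

For $y<\lambda^2/A^2$, apply Duhamel's formula to (11), whose right side is $O(A^2)$. It shows that $P(y,\cdot)$ is an average of translates of $P(0,\cdot)$, up to an error $O(\lambda^2)$. A difference quotient with $\tau=\lambda^{3/2}/A$ and (12) give

$$|P_t(y,t)|\le\sup|P_t(0,\cdot)|+C\sqrt\lambda A.$$

Both error terms are at most $CA/C_0^2$. ∎

**Proof of Proposition 7.** By Lemma 10 and (13),

$$\sup|P_t|\le\sup|Q_t|+\frac{CA}{C_0^2},\qquad \sup|Q_t|\le\frac{c_-}{c_+}\sup|P_t|+\frac{CA}{C_0^2}.$$

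The velocity asymmetry gives $c_-<c_+$. Both suprema are thus at most $CA/C_0^2$, which contradicts (12) for large $C_0$. ∎

### 4.2 Proofs of Theorems 5 and 6

By enlarging $D$ slightly, we may assume that $D>0$ and that a splitting (3) attains it. Let $A,\eta$ satisfy (10), and suppose that

$$D\le\tfrac12\eta A^2,\qquad |\sigma(z+z')-\sigma_0(z)|\le\tfrac12\eta A^2\quad\text{for }|z|\le A,\ |z'|\le D. \tag{19}$$

Then $|\chi|_\infty\le2A$ on $[0,T]$. To see this, put $\tilde\Delta=\Delta-\Delta(0)$. The pair $(\tilde\Delta,v)$ solves the system of Proposition 7 with inputs

$$\tilde w=w+v(0),\qquad \tilde b_i=b_i+\sigma(\Delta_i)-\sigma_0(\tilde\Delta_i).$$

These are bounded by $\eta A^2$ until $|(\tilde\Delta,v)|_\infty$ first reaches $A$. Proposition 7, applied up to that time, shows that it never does.

**Proof of Theorem 5.** Multiplying all signals by $\sigma''(0)/2$ reduces the claim to the case $\sigma''(0)=2$. Take $J=\lceil15/\varepsilon\rceil$ and $A=\sqrt{C_1D/\eta}$, with $C_1$ large.

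Since $1/\eta$ is a fixed power of $C_0\log N$, a sufficiently small $c_\varepsilon$ ensures $A\le\min\{\eta^5/C_1,N^{-\varepsilon/3}\}$ for all $N\ge2$. So (10) holds. Taylor's formula bounds the difference in (19) by $C(D+A^3)\le2C\eta A^2/C_1$, so (19) holds as well. The bound $2A$ is the claim, with $k_\varepsilon=2^{J+1}$. ∎

**Proof of Theorem 6.** The spring is built to look weakly quadratic at each of a sequence of amplitudes. Choose $0<\kappa<1/4$ with $(1-2\kappa)^{-2}\le1+\delta$. Take $R_0$ large, and define $R_k$ by $R_{k-1}=R_k^{1-2\kappa}$. Set

$$\sigma(z)=az+z^2\psi(|z|),$$

where $\psi$ is smooth and nonincreasing, with

- $\psi=R_0^{-1-\kappa}$ on $[0,R_0]$;
- $\psi=R_k^{-1-\kappa}$ on $[2R_{k-1},R_k]$;
- $|\psi'|\le2R_{k-1}^{-2-\kappa}$ on $[R_{k-1},2R_{k-1}]$.

Then $|\sigma'-a|\le12R_0^{-\kappa}\le a/2$.

Given $\varepsilon$, put $\varepsilon'=\varepsilon/(1+\delta)$ and $J=\lceil5/(\kappa\varepsilon')\rceil$. Let $k$ be the least index with

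$$R_{k-1}\ge S:=C_1N^{\varepsilon'}+D,$$

where $C_1>R_0$. Divide all signals by $R_k^{1+\kappa}$, and put $A=R_k^{-\kappa}$. The rescaled $D$ is at most $A^3$. The rescaled spring is $2a$-Lipschitz and equals $az+z^2$ for $2A^3\le|z|\le A$. The difference in (19) is therefore $O(A^3)$.

Since $A\le(C_1N^{\varepsilon'})^{-\kappa}$, both (10) and (19) hold for all $N\ge2$ once $C_1$ is large, depending on $\varepsilon$. In the original units $|\chi|_\infty\le2R_k$. By minimality $R_{k-2}<S$, so $R_k\le S^{1+\delta}$. Finally, (2) gives $|F|_\infty\le C|\chi|_\infty$. ∎

### 4.3 A limit for nonlinear control

Some growth with $N$ is unavoidable. As in [12], the argument rests on the finite speed of information.

**Proposition 11.** *Let $\dot z_i=f_i(z_{i-n_0},\dots,z_{i+n_0})+\vec e\,d_i$, with $v_i=\vec e^{\,\mathrm T}z_i$ and $f_i(0)=0$. Suppose that $n_0$ and the Lipschitz constants of the $f_i$ are bounded independently of $i$ and $N$. Suppose also that, for $i>n_0$, $f_i$ vanishes when all its arguments equal the same multiple of $\vec e$. Then $\xi_N\ge c\sqrt{\log N}$ for large $N$.*

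**Proof.** Let $V(t)=\int_0^t u(1+T-\tau)^{-1}d\tau$ with $u>0$. For $t\le T$, put $d_i=\dot V$ if $N-i\le C_2(T-t)$, and $d_i=0$ otherwise. The function $Y=\max_ie^{i-N}|z_i-V\vec e|_2$ satisfies, almost everywhere,

$$\dot Y\le C_1Y+ue^{-C_2(T-t)}+Ce^{-N}V,$$

where $C_1$ does not depend on $C_2$. With $C_2=C_1+1$ and $T=N/(2C_2)$, Gronwall's inequality gives $Y(T)\le Cu$. Hence $v_N(T)\ge u(\log(1+T)-C)$, whereas $\|d\|_2^2\le C_2u^2\log(1+T)$. Choose $u$ to make the last bound equal to one. ∎

## 5 Examples

In these examples the platoon starts with zero errors.

*Finite energy.* Take $\sigma(z)=1-e^{-z}$, which reacts more strongly to a short gap than to a long one. Fix a safety margin and $\varepsilon>0$. By Theorem 5 and Lemma 1, every disturbance with $\|d\|_2\le cN^{-\varepsilon}$ keeps all errors within the margin for all time. By Theorem 4, a fixed linear design can guarantee this only for $\|d\|_2=O(N^{-1/4})$.

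*White noise.* For the spring of Theorem 6 and independent unit white noises, Lemma 1 gives

$$\mathbb E\sup_{t\le T}\big(|\chi(t)|_\infty^2+|F(t)|_\infty^2\big)\le C_\varepsilon N^\varepsilon\big(\log(2+T)\big)^{1+\delta}. \tag{20}$$

This bounds the worst vehicle at the worst time. Under any fixed linear design, one vehicle already has velocity variance at least $c\sqrt N$ at time $N$.

*Persistent inputs.* Bounded forces acting between neighbours correspond to $w=0$ in (3). A change of the reference speed by $V(t)$ corresponds to $w_i=-V$ and $b=0$. In both cases the bounds depend on the amplitude of the input and not on its duration.

## 6 Summary and discussion

The results for disturbances of unit energy combine into one statement.

**Theorem 12.** *For identical double integrators and large $N$, the following hold.*

- *Every fixed linear design has $\xi_N\ge cN^{1/4}$, and linear SPAV attains this order.*
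- *The law (2) with the spring of Theorem 6 has $c\sqrt{\log N}\le\xi_N\le C_\varepsilon N^\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Combine Theorems 4 and 6, Lemma 1 and Proposition 11. ∎

### 6.1 Discussion of Theorem 12

The result is asymptotic. The proof gives very large constants, and it does not identify a practical length at which the nonlinear law becomes better. The linear lower bound does not cover gains that vary with $N$ or along the whole string.

The errors bounded here are gaps and velocities, not distances to the reference vehicle. A constant force on all vehicles has $\|d\|_{*,T}$ of order $N$ on long horizons, so there is no conflict with [12]. Since (20) grows with $T$, it is not a bound on the stationary variance.

### 6.2 Roles of the velocity and position coupling

The equal and opposite spring forces preserve the energy balance (5), as argued in [1]. The curvature of the spring limits what a wave can gain from the disturbances during one passage (Lemma 10). The velocity asymmetry then removes a fixed fraction of the wave on each round trip. None of these effects requires a vehicle to know $N$, its own index or the reference speed.

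### 6.3 Future directions

The true order between $\sqrt{\log N}$ and $N^{o(1)}$ remains open. So do the stationary variance under white noise and the effects of unequal masses and actuator lag.

## Appendix A. Proof of Lemma 1

Let $S=(\mathcal B\mathcal B^{\mathrm T})^{1/2}$. Solve $\dot w=-Sw+d$ with $w(0)=0$, and put $b=\mathcal B^{\mathrm T}S^{-1}w$. Then (3) holds. The Gramians from $d$ to $w$ and to $b$ are $\frac12(\mathcal B\mathcal B^{\mathrm T})^{-1/2}$ and $\frac12(\mathcal B^{\mathrm T}\mathcal B)^{-1/2}$. They differ only by a reversal of the indices.

With $\theta_k=(2k-1)\pi/(2N+1)$, the matrix $S$ has eigenvalues $2\sin(\theta_k/2)\ge ck/N$. Its unit eigenvectors have entries $2\sin(i\theta_k)/\sqrt{2N+1}$. Every diagonal entry of the two Gramians is thus at most $C\sum_{k\le N}1/k\le C\log N$. The Cauchy–Schwarz inequality gives the first claim.

Under white noise, each $w_i$ and $b_i$ is a centred Gaussian process with variance at most $C\log N$. Its increments over time $\tau$ have variance at most $2\tau$, since $\mathcal B^{\mathrm T}S^{-1}$ is orthogonal. Dudley's entropy bound and the Borell–TIS inequality [21] now apply on each unit interval. They show that the peak exceeds $C\sqrt{\log N}+u$ with probability at most $2e^{-u^2/(C\log N)}$. A union bound over the $2N\lceil T\rceil$ pairs of process and interval gives the second claim. ∎

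## Appendix B. Proof of Lemma 8

The signals $\Delta_i,v_i,w_i,b_i$ are bounded and integrable, since they vanish for $t<0$ and decay exponentially. Here $g_i=\Delta_i^2+b_i$.

We use the Carlson–Beurling inequality: the kernel of a symbol $M(\omega)$ has $L_1$ norm at most $C(\|M\|_{L_2}\|M'\|_{L_2})^{1/2}$. Each of $K_\pm$, $G_\pm$, $\rho$, $1/\Gamma$ and $1/(s+K_\pm)$ is a constant plus a symbol to which it applies. These filters are therefore bounded on $L_1$ and $L_\infty$. In particular $\Phi_i,\Psi_i=O(A)$, and the sources in (7),

$$u_i^+=g_i+K_+w_{i-1},\qquad u_i^-=g_i-K_-w_i,$$

equal $\Delta_i^2+O(\eta A^2)$.

*Step 1: frequency bounds.* Let $\Pi_{\le\mu}$ have symbol $\pi_0(\omega/\mu)$, where $\pi_0$ is a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. For dyadic $\mu\le1$, put $\Pi_\mu=\Pi_{\le\mu}-\Pi_{\le\mu/2}$.

Following (7) backwards around the loop writes each wave as

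$$\sum_{m\ge0}\mathcal T_m(1-G_\pm)u_{(m)},\qquad \mathcal T_m=\rho^lG_+^kG_-^{m-k},$$

where $u_{(m)}$ is one of the sources, and $k$, $l$ and the sign depend on $m$. The series converges in $L_2$, because $|\rho|\le\rho_0<1$.

Remove the pure delay $k/c_++(m-k)/c_-$ from $\Pi_\mu\mathcal T_m(1-G_\pm)$. By Lemma 2(i) and $l\rho_0^{l-1}\le C$, the remaining symbol satisfies

$$|M|\le C\mu e^{-cm\mu^2},\qquad |M'|\le C(1+m\mu^2)e^{-cm\mu^2}$$

on a support of length $O(\mu)$. Its kernel has norm at most $C\mu e^{-c'm\mu^2}$, and these norms sum to $O(1/\mu)$.

For $|\omega|\ge1$ and $m\ge1$, we have $|\mathcal T_m|+|\mathcal T_m'|\le Cme^{-cm}/|\omega|$. The high-frequency kernels thus have summable norms. It follows that

$$|\Pi_\mu\Phi_i|\le C\min\{A,A^2/\mu\},\qquad |(1-\Pi_{\le1})\Phi_i|\le CA^2.$$

Choose a dyadic $\mu_0\in[\sqrt A,2\sqrt A)$, and let a bar denote filtering by $\Pi_{\le\mu_0}$. Summing over $\mu$ and using Bernstein's inequality gives

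$$|\Phi_i-\bar\Phi_i|\le CA^{3/2},\qquad |\bar\Phi_i'|\le CA^2\log\tfrac1A,\qquad |\bar\Phi_i''|\le CA^{5/2}. \tag{21}$$

The same bounds hold for $\Psi_i$.

*Step 2: low-frequency approximation.* If a fixed smooth symbol $M$ vanishes to order $k$ at zero and $x$ has spectrum in $[-2,2]$, then

$$\sup|Mx|\le C\sup|x^{(k)}|. \tag{22}$$

Indeed, $\pi_0(\omega/2)M/s^k$ has an integrable kernel. By (21) and (22), each of the fixed filters above satisfies $M\Phi_i=M(0)\bar\Phi_i+O(A^{3/2})$, and likewise for $\Psi_i$. Lemma 2(ii) then gives, with errors $O(A^{3/2})$,

$$\bar\Phi_i\simeq\bar\Phi_{i-1},\quad \bar\Psi_i\simeq\bar\Psi_{i+1},\quad \bar\Psi_{N+1}\simeq-\frac{c_-}{c_+}\bar\Phi_{N+1},\quad \Delta_i\simeq\zeta_i:=\frac{\bar\Phi_i/c_++\bar\Psi_i/c_-}{c_++c_-}. \tag{23}$$

For $i=N+1$, the last relation follows from the third. The derivative of $\zeta_i^2$ is $O(A^3\log\frac1A)$, so filtering changes $\zeta_i^2$ by $O(A^{5/2}\log\frac1A)$. Hence $\bar u_i^\pm=\zeta_i^2+O(\eta A^2)$.

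*Step 3: interpolation.* Let $P_i(t)=\int_{-\infty}^t\bar\Phi_i$ and $Q_i(t)=\int_{-\infty}^t\bar\Psi_i$. For $y=i-1+\vartheta$ with $1\le i\le N$ and $0\le\vartheta\le1$, define

$$\begin{aligned}P(y,t)&=(1-\vartheta)P_i(t-\vartheta/c_+)+\vartheta P_{i+1}\big(t+(1-\vartheta)/c_+\big),\\ Q(y,t)&=(1-\vartheta)Q_i(t+\vartheta/c_-)+\vartheta Q_{i+1}\big(t-(1-\vartheta)/c_-\big).\end{aligned}$$

With $Y_i=e^{s/c_+}P_{i+1}-P_i$, we have $P=P_i+\vartheta Y_i$ and $P_y+P_t/c_+=Y_i$. The right sides are evaluated at $t-\vartheta/c_+$.

Integrating (7) gives $P_{i+1}=G_+P_i+\bar u_{i+1}^+/(s+K_+)$. By (6), (21) and (22),

$$Y_i=\nu_+P_i''+\bar u_{i+1}^+/c_++O(A^{5/2}).$$

Thus $Y_i=O(A^2\log\frac1A)$, and each time derivative of $Y_i$ gains a factor $C\sqrt A$. So $P_i''$ may be replaced by $P_{tt}$. The same calculation applies to $Q$. By (21) and (23), neighbouring values $\zeta_i$ may then be replaced by $\zeta(y,t)$ with error $O(A^{3/2})$. This proves (11).

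The upper bounds in (12) follow from (21). The lower bound follows from (8), (21) and the assumption that the peak is $A$. Finally, (13) follows from (23) and $\Phi_0=\Psi_1$. ∎

## Appendix C. Proof of Lemma 9

Translate the coordinates so that the section of the string is $0\le y\le L$ and the point of interest is $(L,L/c_+)$. Put

$$k_0=\frac1{c_+}+\frac1{c_-},\qquad \alpha=t-\frac y{c_+},\qquad \beta=t+\frac y{c_-}=\alpha+k_0y,$$

$$\ell=\lambda^2AL=\lambda^7L,\qquad W=\lambda^4L,\qquad f=1+\alpha^2/W^2.$$

Since $L\ge\lambda^{-8}$, we have $\ell\ge1/\lambda$ and $W^2\ge L$.

*Step 1: $Q_t$ is nearly a function of $\beta$.* Let $\bar Q(\beta)$, for $0\le\beta\le k_0L$, be the value of $Q$ on the line $\alpha=0$. Extend it by constants, and put

$$q(\beta)=\frac{\bar Q(\beta)-\bar Q(\beta-\ell)}{\ell}.$$

By (11) and (12), $\bar Q$ is $CA$-Lipschitz. Hence $|q|\le CA$ and $|q'|\le C\lambda A$. The same bounds show that $Q$ changes at rate $O(A^2/\lambda)$ along lines of constant $\beta$. Therefore

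$$|Q(y,t)-\bar Q(\beta)|\le CA^2|\alpha|/\lambda\qquad\text{for }0\le\beta\le k_0L.$$

Let $I=[k_0\lambda L,\,k_0(1-2\lambda)L]$. Suppose that $\beta\in I$ and $|\alpha|\le k_0\lambda L$. Then $y\le(1-\lambda)L$, so the distance to the tail is at least $\lambda L=\ell/(\lambda A)$. Thus (14) applies to $Q$ with $\tau=\ell$. Since $A^2W/(\lambda\ell)=\lambda A$, it gives

$$q(\beta)-C\gamma Af\le Q_t(y,t)\le q(\beta+\ell)+C\gamma Af. \tag{24}$$

At $\alpha=0$, this shows that $q(\beta+\ell)-q(\beta)\ge-C\gamma A$ on $I$. The integral of this difference over $I$ telescopes to $O(A\ell)$. Consequently

$$\int_I|q(\beta+\ell)-q(\beta)|\,d\beta\le C\gamma AL.$$

Choose a Lipschitz cutoff $0\le\psi\le1$ that equals one on $[-k_0\lambda L,\,k_0(1+\lambda)L]\setminus I$, with $\int\psi\le C\lambda L$ and $|\psi'|\le\lambda$. Set

$$E(\beta)=|q(\beta+\ell)-q(\beta)|+CA\psi(\beta).$$

Outside $I$, the support of $E$ has measure $O(\lambda L)$. On all of $[0,L]\times\mathbb R$ we obtain

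$$|Q_t-q(\beta)|\le E(\beta)+C\gamma Af,\qquad \int_{\mathbb R}E\le C\gamma AL,\qquad |E'|\le C\lambda A. \tag{25}$$

Indeed, at a point not covered by (24), either $\psi(\beta)=1$ or $f\ge k_0^2\lambda^{-6}$. In both cases the bound $|Q_t-q|\le CA$ suffices.

*Step 2: a comparison function.* Write

$$\mathcal D=\partial_y+\partial_t/c_+-\nu_+\partial_t^2,\qquad \zeta^2/c_+=k_1P_t^2+k_2P_tQ_t+k_3Q_t^2,$$

where $k_1>0$. The Cole–Hopf formula [14] solves $\mathcal DU=k_1U_t^2$ with $U(0,\cdot)=P(0,\cdot)$:

$$U(y,t)=\frac{\nu_+}{k_1}\log\int_{\mathbb R}\frac{e^{-(t-y/c_+-t')^2/(4\nu_+y)}}{\sqrt{4\pi\nu_+y}}\;e^{k_1P(0,t')/\nu_+}\,dt'.$$

The derivative $U_t$ is a weighted mean of $P_t(0,\cdot)$. The second derivative is the weighted mean of $P_{tt}(0,\cdot)$ plus $k_1/\nu_+$ times the weighted variance of $P_t(0,\cdot)$. Differentiating the Gaussian instead writes $U_{tt}$ as $-1/(2k_1y)$ plus a nonnegative variance term. Hence

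$$|U_t|\le\sup|P_t(0,\cdot)|,\qquad |U_{tt}|\le CA^2/\lambda,\qquad U_{tt}\ge-\frac1{2k_1y}. \tag{26}$$

The other wave is accounted for by a time shift and an offset. Define

$$\varphi(y,t)=U\big(y,t+\theta(\beta)\big)+m(\beta),\qquad \theta(\beta)=\frac{k_2}{k_0}\int_0^\beta q,\qquad m(\beta)=\frac{k_3}{k_0}\int_0^\beta q^2.$$

The bounds on $q$ and (26) give $\varphi_t=U_t+O(A^2)$ and $\varphi_{tt}=U_{tt}+O(\lambda A^2)$. By the chain rule,

$$\mathcal D\varphi=k_1\varphi_t^2+k_2q\varphi_t+k_3q^2+O(\lambda A^2).$$

*Step 3: comparison.* Let $Z=P-\varphi$ and $\mathcal L=\mathcal D-\varrho\,\partial_t$, where $\varrho=k_1(P_t+\varphi_t)+k_2q=O(A)$. By (11) and (25),

$$|\mathcal LZ|\le CAE(\beta)+C\gamma A^2f,\qquad |Z(0,t)|\le CA^2|\alpha|\le C\gamma A^2Lf.$$

Moreover, since $W^2\ge L$ and $W\ge AL$,

$$\mathcal L\int_{-\infty}^\beta E\ge\tfrac12k_0E-C\lambda A,\qquad \mathcal Lf=-\frac{2\nu_++2\varrho\alpha}{W^2}\ge-\frac{Cf}{L}.$$

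Choose $C_3$, then $C_1$, then $C_2$ large. The function

$$B=C_1A\int_{-\infty}^\beta E+C_2\gamma A^2L\,e^{C_3y/L}f$$

then satisfies $\mathcal LB\ge|\mathcal LZ|$ almost everywhere, and $B\ge|Z|$ at $y=0$.

The positive part $X=(\pm Z-B)_+$ has bounded support, because $B$ grows quadratically in $t$ and $Z$ at most linearly. Multiply $\mathcal L(\pm Z-B)\le0$ by $X$ and integrate by parts in $t$. This gives $\frac{d}{dy}\int X^2dt\le C\int X^2dt$. Hence $X=0$, that is, $|Z|\le B$.

On $y=L$, $|\alpha|\le AL$, we have $B\le C\gamma A^2L$. Freezing $\theta$ and $m$ at $\beta=k_0L$ changes $\varphi$ there by $O(A^3L)$. So for some constants $\theta_*,m_*$,

$$|P(L,t)-U(L,t+\theta_*)-m_*|\le C\gamma A^2L\qquad\text{for }|t-L/c_+|\le AL.$$

Taking second and first differences and using (26) gives (15) and (16). ∎
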